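\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pmin}{\pi_{\min}}

\begin{document}

\title{A Short Proof for Average-Case Active Learning with Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guillory and Bilmes proved that the expected cost of greedy active learning is
within a factor $12\ln(1/\pmin)$ of optimal, where $\pmin$ is the smallest
prior probability. Their theorem allows any query costs, any number of
responses and any prior. We prove it, with $5$ in place of $12$, by a union
bound over three random hypotheses and a telescoping sum. The proof needs no
induction over trees, no case analysis and no diminishing returns property.
A second short argument improves the factor to $1+\ln(1/\pmin)$, whose leading
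constant is the best possible for this algorithm.
\end{abstract}

\section{Motivation}

We begin with an informal account of the problem and the proof. In a game of
twenty questions, one player draws an object from a known distribution and the
other pays for answers until the object is determined. Questions differ in
price and may have many possible answers. A greedy player always buys the
question that is expected to rule out the most probability mass per unit price.
\citet{gb} showed that this player spends at most a logarithmic factor more, on
average, than the best strategy.

Their proof measures progress by the mass of the objects that remain. When one
object holds most of that mass, this measure hardly moves, and a separate
argument is required. We instead measure the mass of the \emph{pairs} of
distinct objects that remain, a quantity familiar from \citep{ah, entity, ec2}.
Two observations then suffice.
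\begin{itemize}
\item \textbf{The greedy question separates many pairs for its price.}
A question that tells $x$ from $y$ also tells any $z$ from one of them. It
follows that the questions an optimal strategy asks about a single random
target separate, on average, at least half the mass of all pairs. The greedy
question is as good a buy as any of these.
\item \textbf{Separated pairs disappear whatever the answer is.}
Two objects with different answers cannot both survive. So the greedy score,
which is only the \emph{expected} progress in objects, gives
\emph{guaranteed} progress in pairs. We can therefore add up progress for one
target at a time, as in the analysis of greedy set cover.
\end{itemize}
Sections~\ref{sec:prelim} and~\ref{sec:main} contain the whole proof. The later
sections give refinements on which it does not depend.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \citep{gb}. There is a set $H$ of $n \geq 2$ objects, and
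the target is drawn from a distribution $\pi$ on $H$ with
$\pmin \triangleq \min_h \pi(h) > 0$. Note that $\pmin \leq 1/2$. There are
finitely many questions $q_i : H \to A$, with costs $c_i > 0$ and answers in a
finite set $A$. Question $q_i$ \emph{separates} $x$ and $y$ if
$q_i(x) \neq q_i(y)$. Any two distinct objects are assumed to be separated by
some question.

A \emph{query tree} $T$ has a question at each internal node, an answer on each
branch, and one leaf for each object, reached by following that object's
answers. Let $c_T(h)$ be the total cost of the questions on the path to $h$,
and let $C(T,\pi) \triangleq \sum_h \pi(h) c_T(h)$. We fix a tree $T^*$ of
minimum cost and write $c^*(h) \triangleq c_{T^*}(h)$ and
$C^* \triangleq C(T^*,\pi)$.

For nonempty $S \subseteq H$, let $\pi_S$ be $\pi$ conditioned on $S$. A
question $q_i$ divides $S$ into the parts
$S^j \triangleq \{h \in S : q_i(h) = j\}$, and its \emph{shrinkage} is
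$\Delta_i(S,\pi) \triangleq \pi(S) - \sum_j \pi(S^j)^2/\pi(S)$. When $S$ is the
set of objects consistent with the answers so far and $|S|>1$, the \emph{cost
sensitive greedy algorithm} asks a question maximizing $\Delta_i(S,\pi_S)/c_i$,
with ties broken arbitrarily. Call the resulting tree $T^g$. This is the result
we reprove.

\begin{theorem}[Theorem 2 of \citep{gb}]
\label{thm:old}
$C(T^g,\pi) \leq 12\, C^* \ln (1/\pmin)$.
\end{theorem}

Define the mass of the ordered pairs of distinct objects in $S$, and the mass
of those separated by $q_i$:
\[
P(S) \triangleq \sum_{\substack{x,y \in S \\ x \neq y}} \pi(x)\pi(y),
\qquad
P_i(S) \triangleq \sum_{\substack{x,y \in S \\ q_i(x) \neq q_i(y)}} \pi(x)\pi(y).
\]
Then $\Delta_i(S,\pi_S) = P_i(S)/\pi(S)^2$, so the greedy algorithm maximizes
$P_i(S)/c_i$. A pair is either separated or contained in one part, so
\begin{equation}
\label{eq:split}
P_i(S) = P(S) - \sum_j P(S^j).
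\end{equation}

Every greedy question separates some pair, so we may identify each node of
$T^g$ with the set $S$ of objects that reach it. For an internal node $S$, let
$g = g(S)$ be the index of its question, and for $h \in S$ let $S_h$ be the
child containing $h$. Sums over $S$ always range over the internal nodes of
$T^g$. In particular, $C(T^g,\pi) = \sum_S \pi(S)\, c_{g(S)}$.

Finally, we recall the usual estimate from greedy set cover \citep{chvatal}.

\begin{lemma}
\label{lem:harmonic}
Suppose $1 \geq a_0 \geq a_1 \geq \dots \geq a_k = 0$ and every positive $a_t$
is at least $\eta \in (0,1]$. Then
\[ \sum_{t \,:\, a_t > 0} \frac{a_t - a_{t+1}}{a_t} \leq 1 + \ln \frac{1}{\eta}. \]
\end{lemma}
\begin{proof}
The last term, if there is one, equals $1$. Each earlier term is at most
$\ln(a_t/a_{t+1})$, and these logarithms telescope to at most $\ln(1/\eta)$.
\end{proof}

\section{Cost Independent Bound}
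\label{sec:main}

We prove Theorem~\ref{thm:old} with a smaller constant.

\begin{theorem}
\label{thm:main}
$C(T^g,\pi) \leq 5\, C^* \ln (1/\pmin)$.
\end{theorem}

We first bound the cost of a greedy question in terms of the fraction of pairs
it separates.

\begin{lemma}
\label{lem:three}
At every internal node $S$ of $T^g$,
\[ \pi(S)\, c_g \leq 2\, \frac{P_g(S)}{P(S)} \sum_{h \in S} \pi(h)\, c^*(h). \]
\end{lemma}
\begin{proof}
Draw $x,y,z$ independently from $\pi_S$. Let $E$ be the event that some
question on the path to $x$ in $T^*$ separates $y$ and $z$. Let $E'$ be the
same event with $x$ and $y$ exchanged. If $x \neq y$, the question at which
their paths diverge lies on both paths, and $z$ cannot agree with both $x$ and
$y$ on it. So $E$ or $E'$ occurs, and by symmetry $\Pr[x \neq y] \leq 2\Pr[E]$.

Given $x$, a question $q_i$ separates $y$ and $z$ with probability
$P_i(S)/\pi(S)^2$, and $P_i(S) \leq c_i P_g(S)/c_g$ by the greedy choice. A
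union bound along the path to $x$ now gives
\[
\frac{P(S)}{\pi(S)^2} = \Pr[x \neq y] \leq 2\Pr[E]
\leq 2 \sum_{h \in S} \frac{\pi(h)}{\pi(S)}\; c^*(h)\;
\frac{P_g(S)}{c_g\, \pi(S)^2}.
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split}, $P_g(S) \leq P(S) - P(S_h)$ for \emph{every} $h \in S$.
Summing Lemma~\ref{lem:three} over $S$ therefore gives
\[
C(T^g,\pi)
\leq 2 \sum_{h \in H} \pi(h)\, c^*(h) \sum_{S \ni h} \frac{P(S) - P(S_h)}{P(S)}.
\]
Along the greedy path to $h$, the value $P(S)$ decreases from at most $1$ to
$0$, and it is at least $2\pmin^2$ while positive. By Lemma~\ref{lem:harmonic},
\[
C(T^g,\pi) \leq 2\,C^* \Bigl(1 + \ln \frac{1}{2\pmin^2}\Bigr)
\leq 5\, C^* \ln \frac{1}{\pmin},
\]
where the last step uses $2 - 2\ln 2 < \ln 2 \leq \ln(1/\pmin)$.
\end{proof}

\section{Tight Cost Independent Bound}
\label{sec:tight}

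With a little more work we can determine the leading constant. The idea is to
keep a separate account for each node of $T^*$, as \citet{ah} do for binary
questions and uniform $\pi$.

\begin{theorem}
\label{thm:tight}
$C(T^g,\pi) \leq C^* \bigl(1 + \ln (1/\pmin)\bigr)$.
\end{theorem}

Write $\Delta_i(U)$ for $\Delta_i(U,\pi) = P_i(U)/\pi(U)$, and set
$\Delta_i(\emptyset) = 0$. Clearly $\Delta_i(U) \leq 1$. This time we do use
diminishing returns (Lemma 2 of \citep{gb}). We derive it from the standard
fact that Gini impurity is a variance.

\begin{lemma}
\label{lem:mono}
If $U \subseteq S$, then $\Delta_i(U) \leq \Delta_i(S)$. If $\Delta_i(U) > 0$,
then $\Delta_i(U) \geq \pmin$.
\end{lemma}
\begin{proof}
Let $(e_j)_{j \in A}$ be the standard basis of $\mathbb{R}^A$. We have
\[
\Delta_i(U) = \min_{u \in \mathbb{R}^A} \sum_{h \in U} \pi(h)\,
\| e_{q_i(h)} - u \|^2,
\]
because for nonempty $U$ the minimum is attained at the mean
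$u_j = \pi(U^j)/\pi(U)$, where the sum equals $\pi(U)(1 - \|u\|^2)$. Enlarging
$U$ adds nonnegative terms, which proves the first claim. If $\Delta_i(U) > 0$,
then $q_i$ separates some $x,y \in U$, and
$\Delta_i(U) \geq \Delta_i(\{x,y\}) = 2\pi(x)\pi(y)/(\pi(x)+\pi(y)) \geq \pmin$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For an internal node $v$ of $T^*$, let $H_v$ be the set of objects that reach
$v$, let $q_{i(v)}$ be its question, and put
$D_v(S) \triangleq \Delta_{i(v)}(S \cap H_v)$. The paths to two distinct
objects diverge at exactly one node of $T^*$, so for every $S \subseteq H$,
\[
P(S) = \sum_v P_{i(v)}(S \cap H_v)
= \sum_v \sum_{h \in S \cap H_v} \pi(h)\, D_v(S).
\]
Apply this to an internal node $S$ of $T^g$ and to each of its children. By
\eqref{eq:split},
\begin{equation}
\label{eq:drop}
\pi(S)\, \Delta_g(S) = P_g(S)
= \sum_v \sum_{h \in S \cap H_v} \pi(h) \bigl( D_v(S) - D_v(S_h) \bigr).
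\end{equation}
By Lemma~\ref{lem:mono}, $0 \leq D_v(S_h) \leq D_v(S)$. Thus every term is
nonnegative, and the terms with $D_v(S) = 0$ vanish and can be omitted. For the
others, the greedy choice and Lemma~\ref{lem:mono} give
\[
\frac{c_g}{\Delta_g(S)} \leq \frac{c_{i(v)}}{\Delta_{i(v)}(S)}
\leq \frac{c_{i(v)}}{D_v(S)}.
\]
Multiplying \eqref{eq:drop} by $c_g/\Delta_g(S)$ and summing over $S$, we get
\[
C(T^g,\pi) \leq \sum_v c_{i(v)} \sum_{h \in H_v} \pi(h)
\sum_{\substack{S \ni h \\ D_v(S) > 0}} \frac{D_v(S) - D_v(S_h)}{D_v(S)}.
\]
The innermost sum is at most $1 + \ln(1/\pmin)$ by Lemmas~\ref{lem:harmonic}
and~\ref{lem:mono}, and $\sum_v c_{i(v)}\, \pi(H_v) = C^*$.
\end{proof}

An adaptation of the standard bad example for greedy set cover shows that the
coefficient of the logarithm cannot be lowered.

\begin{theorem}
\label{thm:lower}
For every $L \geq 2$ there is an instance with $\ln(1/\pmin) = L$ and
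$C(T^g,\pi) \geq (L - \ln L - 1)\, C^*$.
\end{theorem}
\begin{proof}
Let $k = \lfloor e^L/L \rfloor$. Give each of $h_1,\dots,h_k$ mass $e^{-L}$ and
give $h_0$ the remaining mass, which is at least $1 - 1/L$. Question $q_0$
names the target and costs $1$, so $C^* \leq 1$. For $1 \leq j \leq k$,
question $q_j$ asks whether the target is $h_j$ and costs $1/j$.

Let $S = \{h_0,\dots,h_s\}$ with $s \geq 2$. Then $P_1(S) = \dots = P_s(S)$,
and $P_j(S) = 0$ for $j > s$. Also $P_0(S) < s P_s(S)$, because every pair in
$S$ is separated by one of $q_1,\dots,q_s$ and some pair is separated by two.
So the greedy algorithm asks $q_s$. For $s = 1$ it asks $q_0$ or $q_1$ and pays
$1$. Hence $c_{T^g}(h_0) = \sum_{s=1}^k 1/s \geq \ln(k+1) \geq L - \ln L$, and
$C(T^g,\pi) \geq (1 - 1/L)(L - \ln L) \geq L - \ln L - 1$.
\end{proof}

\section{Distribution Independent Bound}

As in \citep{split, entity, gb}, raising the smallest probabilities removes the
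dependence on $\pi$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest
costs, let $\delta \triangleq c_{\min}/(n c_{\max})$, and define
$\pi'(h) \triangleq (\pi(h) + \delta/n)/(1+\delta)$.

\begin{corollary}
The greedy tree $T'$ for $\pi'$ satisfies $C(T',\pi) \leq 2\Lambda C^*$, where
$\Lambda \triangleq 1 + \ln (2n^2 c_{\max}/c_{\min})$.
\end{corollary}
\begin{proof}
Each question in an optimal tree eliminates an object, so
$c^*(h) \leq n c_{\max}$. Also $C^* \geq c_{\min}$. Since
$\min_h \pi'(h) \geq \delta/(2n)$, Theorem~\ref{thm:tight} applied to $\pi'$
gives
\[
C(T',\pi) \leq (1+\delta)\, C(T',\pi') \leq \Lambda (1+\delta)\, C(T^*,\pi')
\leq \Lambda (C^* + \delta n c_{\max}) \leq 2\Lambda C^*. \qedhere
\]
\end{proof}

\section{$\epsilon$-Approximate Algorithm}

For $\epsilon \in [0,1)$, \citet{gb} also consider choosing any question whose
ratio $\Delta_i(S,\pi_S)/c_i$ is at least $1-\epsilon$ times the largest one.
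Both of our arguments cover this variant.

\begin{corollary}
For an $\epsilon$-approximate greedy tree, Theorems~\ref{thm:main}
and~\ref{thm:tight} hold with their right sides divided by $1-\epsilon$.
\end{corollary}
\begin{proof}
The chosen question still separates some pair. Beyond this, each proof uses the
greedy choice once, through the inequality $P_i(S)/c_i \leq P_g(S)/c_g$. That
inequality now holds with an extra factor $1/(1-\epsilon)$ on the right.
\end{proof}

\section{Related Work}

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|cccl|}
\hline
& $|A|>2$ & Any costs & Any $\pi$ & Ratio \\
\hline
\citet{dasgupta} & N & N & Y & $4\ln(1/\pmin)$ \\
\citet{ah} & N & Y & N & $1+\ln n$ \\
\citet{entity} (rounded $\pi$) & Y & N & Y & $O(\log |A| \log n)$ \\
\citet{acn} & Y & Y & N & $4(1+\ln n)$ \\
\citet{gb} & Y & Y & Y & $12\ln(1/\pmin)$ \\
Theorem~\ref{thm:main} & Y & Y & Y & $5\ln(1/\pmin)$ \\
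Theorem~\ref{thm:tight} & Y & Y & Y & $1+\ln(1/\pmin)$ \\
\hline
\end{tabular}
\caption{Guarantees for the rule that maximizes shrinkage per unit cost, with
the settings in which they are stated.}
\label{tab:prev}
\end{table}

Table~\ref{tab:prev} lists the closest analyses of this greedy rule. The proof
of \citet{gb}, which builds on \citet{dasgupta}, is the only complete earlier
proof of Theorem~\ref{thm:old} in full generality that we know. Up to a factor
of $2$, the statement of Lemma~\ref{lem:three} is their Corollary 2. They reach
it through monotonicity of shrinkage and an induction over query trees, and our
three samples replace both steps. They then use the corollary only when
$P(S) \geq \pi(S)^2/2$. The opposite case takes two more lemmas and an analysis
of the path to the heaviest object, inside a second induction. Telescoping
$P(S)$ makes all of this unnecessary.

Counting pairs is not our idea. \citet{ah} charge the greedy cost to separated
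pairs and bound the charges by harmonic sums. Their proof is short, but it is
given for binary questions and uniform $\pi$. \citet{entity} extend the method
to weights and many answers, at the price of a factor depending on $|A|$.
\citet{ec2} use the mass of the remaining pairs as an objective. The fact that
separation obeys a triangle inequality is also used by \citet{szyfelbein}, to
bound the size of the largest part of a partition. What we add is the three
sample argument, its combination with \eqref{eq:split} target by target, and
the accounts $D_v$ of Section~\ref{sec:tight}.

The bound in Theorem~\ref{thm:tight} was stated by \citet{gk} as a consequence
of a general theorem on adaptive submodular cover. \citet{ns} found an error in
the proof of that theorem, and \citet{hn} gave a counterexample to it. Later
bounds for adaptive submodular cover either depend on the number and costs of
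the questions \citep{ekm}, or lose a factor of $4$ and are proved for a
narrower class of objectives \citep{acn}. The latter proof needs diminishing
returns, and it compares the two strategies' probabilities of being unfinished
at every cost level.

Other work changes the algorithm, and so does not yield Theorem~\ref{thm:old}.
\citet{cjlm} introduce a different greedy approach with shorter analyses.
\citet{gnr} obtain the ratio $O(\log n)$ for all costs and priors. \citet{zn}
obtain $8(1+\ln n)$ by maximizing the expected \emph{number} of eliminated
objects per unit cost, with a proof that combines the method of \citep{acn}
with truncated heavy paths in the optimal tree. \citet{szyfelbein} gives a
simple analysis, for uniform $\pi$, of an algorithm that selects whole families
of questions by a maximum coverage subroutine.

\section{Implications}

We assumed nothing about the form of the questions. The improved constants
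therefore apply to each application in \citep{gb}, including label costs,
partial labels and batch queries. Theorem~\ref{thm:tight} also shows that the
guarantee stated in \citep{gk} for generalized binary search is correct, even
though the general theorem behind it is not. For uniform $\pi$ it gives the
ratio $1 + \ln n$ of \citep{ah} with any number of answers.

\section{Open Problems}

Theorems~\ref{thm:tight} and~\ref{thm:lower} leave an additive gap of
$\ln\ln(1/\pmin) + 2$ in the worst-case ratio, and we do not know which side is
closer to the truth. We also do not know whether an efficient algorithm
achieves $(1+o(1))\ln n$ for all costs and priors. Finally, suppose that only
the class of the target has to be found. The third sample in
Lemma~\ref{lem:three} may then be separated only from an object of its own
class, which is no progress. Is there an equally short analysis for that
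problem?

\end{document}
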